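# Data-Driven Min-Max MPC with Dynamic Integral Quadratic Constraints: Closed-Loop Guarantees and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven min-max model predictive control (MPC) with integral quadratic constraints (IQCs) has so far been analyzed for a scalar memoryless uncertainty, and it requires one gain that stabilizes all models consistent with the data. We remove both restrictions. We assume measured states, a regressor matrix of full row rank and an uncertainty input matrix of full column rank. Each uncertainty channel satisfies one factorized dynamic hard IQC, with a common forgetting factor $\rho\in[0,1]$. The proposed scheme solves one semidefinite program (SDP) per step. It is recursively feasible, satisfies the constraints and is stabilizing, exponentially so if $\rho<1$. Conversely, a sufficiently refined SDP is feasible near the origin if and only if some causal controller, possibly nonlinear and adaptive, meets the constraints there with finite worst-case cost against all uncertainties allowed by the IQCs. For $\rho<1$, adding a finite nonconvex start-up phase approximates the feasible set and the cost of the best causal controller arbitrarily well. The problem sizes may be exponential. In an example, the tolerable uncertainty is at least twice that of the existing scheme, for every data length.

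## 1. Introduction

A finite experiment on an uncertain plant leaves a set of models that explain the measurements. The informativity approach designs a controller for this whole set (van Waarde et al., 2023). It can incorporate prior uncertainty descriptions (Berberich et al., 2023) and measured nonlinearities (Luppi et al., 2022). Such designs typically search for a common gain and a common quadratic Lyapunov function. When the search fails, it remains unclear whether the data or the method are at fault.

IQCs describe nonlinearities, delays and unmodeled dynamics by quadratic inequalities on filtered signals (Megretski and Rantzer, 1997; Lessard et al., 2016). Schwenkel et al. (2021, 2025) use dynamic IQCs in tube MPC, with a known nominal model and an offline design that is assumed to be feasible. Without constraints, sharp results are available. For a known model, Savkin and Petersen (1995) reduce stabilizability by nonlinear control to a scaled $H_\infty$ problem. For unknown parameters and norm-bounded dynamics, Krause et al. (1992) show that adaptation can preserve the robust stability of a known-parameter design.

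Min-max MPC based on linear matrix inequalities (LMIs) goes back to Kothare et al. (1996), and data-driven versions are given by Xie et al. (2023) and Wei et al. (2026). The closest work is Xie et al. (2026), which treats unknown system matrices together with a static IQC. Its Theorem 3 states recursive feasibility, exponential stability and constraint satisfaction. The uncertainty there is a map $\mathbb R\to\mathbb R$, and the proof applies the IQC to each single time step. Initial feasibility requires a common gain, which is sought by alternating between two SDPs.

We strengthen this theorem in three ways, under the IQC and rank assumptions of Section 2.

- We prove closed-loop guarantees for vector-valued uncertainties with memory and for dynamic multipliers whose filter state is not measured (Theorem 3). For sector bounds, our smallest SDP is at least as good as the problem of Xie et al. (2026) (Theorem 2).
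- We show that the feasibility hypothesis cannot be weakened near the origin. Our family of SDPs succeeds there exactly when some causal controller does, and exactly when each consistent model is robustly stabilizable on its own (Theorem 4).
- Under this condition and for $\rho<1$, we approximate the constrained min-max problem over all causal controllers, including those that probe the plant, in both feasible set and cost (Theorem 5).

Several tools are borrowed. Discarding models in a fixed order comes from switching adaptive control (Fu and Barmish, 1986), and our test uses a relative dead zone (Kreisselmeier and Anderson, 1986). Scalar recursions that bound the effect of a dynamic uncertainty appear in Schwenkel et al. (2021). Gains indexed by past modes are due to Lee and Dullerud (2006). Alves Lima et al. (2025) prove necessity of such LMIs for known switched systems by following a basis of initial states, and we adapt that argument. The step that joins these tools is to use square roots of IQC balances as states. Memory, model rejection and constraints then fit into one convex program.

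Section 2 states the problem. Section 3 develops the scheme and proves the results. Section 4 works out an example, and Section 5 discusses what remains open.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $|x|_P^2=x^\top Px$ for symmetric $P$. A contraction is a matrix of norm at most one. We write $(x,u)$ for stacked vectors, $\mathrm{col}$ for stacked matrices, $M^\dagger$ for the pseudoinverse, and $\langle M\rangle=(M^\top M)^{1/2}$. The constant $c$ may change from line to line.

## 2. Problem Setup

We study the system

$$x_{t+1}=A_sx_t+B_su_t+B_\omega\omega_t,\qquad z_t=Cx_t+Du_t,\qquad \omega=\Delta(z).\tag{1}$$

The state $x_t\in\mathbb R^{n_x}$ is measured, and $u_t\in\mathbb R^{n_u}$ is the input. The matrices $B_\omega,C,D$ are known. The matrices $A_s,B_s$ and the causal operator $\Delta$ are unknown, and $z_t,\omega_t$ may be vectors.

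The operator is described through a known filter

$$\begin{aligned}\eta_{t+1}&=A_\Psi\eta_t+B_zz_t+B_\Psi\omega_t,\\ p_t&=C_p\eta_t+D_pz_t,\\ w_t&=C_w\eta_t+D_zz_t+D_w\omega_t,\end{aligned}\tag{2}$$

where $A_\Psi$ is Schur stable and $D_w$ is invertible. The outputs are split into $m$ channels $(p_i,w_i)$.

**Assumption 1.** For known $\rho\in[0,1]$, $\eta_0$ and $b_0\in\mathbb R^m_{\ge0}$, every pair $\omega=\Delta(z)$ satisfies

$$b_{i,t+1}:=\rho^2b_{i,t}+|p_{i,t}|^2-|w_{i,t}|^2\ge0\quad\text{for all } i,t.\tag{3}$$

The balance $b_{i,t}$ is the energy that channel $i$ may still release. An uncertainty at rest has $\eta_0=0$ and $b_0=0$.

**Example 1.**

- The sector $|\omega-\kappa_0z|\le\kappa|z|$ of Xie et al. (2026) has $\rho=0$, $p=\kappa z$ and $w=\omega-\kappa_0z$.
- The same outputs with $\rho=1$ give their summed inequality for operators with memory. Filtering $z$ gives frequency-weighted gain bounds.
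- The weighted off-by-one IQC for slopes in $[0,1]$ (Lessard et al., 2016) has $\eta_{t+1}=z_t-\omega_t$, $p=(z-\rho^2\eta)/2$ and $w=\omega-p$.

**Remark 1.** We call a trajectory *admissible* if it satisfies (3). Each admissible trajectory is produced by some operator satisfying Assumption 1: replay $\omega$ while the input agrees with the recorded $z$, and choose $\omega$ to make $w=0$ afterwards. All worst cases below are taken over admissible trajectories. Our converse results therefore concern the full class defined by the IQCs, which includes time-varying operators.

One trajectory $(x^d,u^d)$ of (1) of length $T_f$ is available. It satisfies (3) with its own known $\eta_0^d,b_0^d$. Let $\phi=(x,u)$ and

$$\Phi=[\phi_0^d\ \cdots\ \phi^d_{T_f-1}],\qquad X_+=[x_1^d\ \cdots\ x^d_{T_f}].$$

**Assumption 2.** $B_\omega$ has full column rank and $\Phi$ has full row rank.

Both assumptions are in force throughout. We want to regulate (1) subject to $|x_t|^2_{S_x}\le1$ and $|u_t|^2_{S_u}\le1$, where $S_x,S_u\succeq0$. The stage cost is $\ell(x,u)=|x|_Q^2+|u|_R^2$ with $Q,R\succ0$, and we write $\ell_t=\ell(x_t,u_t)$. A *causal controller* is any rule that determines $u_t$ from $x_0,\dots,x_t$ and the known quantities.

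## 3. Data-driven min-max MPC with dynamic IQCs

Section 3.1 represents the consistent systems in measured coordinates. Sections 3.2 and 3.3 give the scheme and its guarantees. Sections 3.4 and 3.5 compare it with arbitrary causal controllers.

### 3.1 Data-driven system characterization

Let $[A_0\ B_0]=X_+\Phi^\dagger$. Multiplying the data equation by $\Phi^\dagger$ shows that every consistent pair has the form $[A\ B]=[A_0\ B_0]+B_\omega\theta$ for some matrix $\theta$. For such a pair, the measured signal

$$v_t=B_\omega^\dagger(x_{t+1}-[A_0\ B_0]\phi_t)$$

equals $\theta\phi_t+\omega_t$. Hence the consistent parameters are exactly

$$\Sigma=\{\theta:\ z^d\text{ and }\omega=v^d-\theta\phi^d\text{ satisfy (3) for }t<T_f\}.\tag{4}$$

This set is given by $mT_f$ quadratic inequalities and contains the true parameter $\theta_s$.

The filter state $\eta_t$ depends on $\theta$ and cannot be computed. As in adaptive observers, we run one filter per parameter.

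**Lemma 1.** *The set $\Sigma$ is compact. Moreover, there is a state $\chi_t$, computable from the measurements and containing $x_t$, in which (1)–(2) with parameter $\theta$ read*

$$\chi_{t+1}=\mathcal A(\theta)\zeta_t+Gw_t,\qquad p_{i,t}=\mathcal C_i(\theta)\zeta_t,\qquad\zeta=(\chi,u).\tag{5}$$

*Here $\mathcal A$ and $\mathcal C_i$ are known affine functions, $G$ has full column rank, and the range of $\mathcal A(\theta)-\mathcal A(\theta')$ lies in that of $G$. Every solution of (5), from any $\chi_0$, gives a solution of (1)–(2) with parameter $\theta$ and satisfies*

$$\sum_{k\ge t}|\zeta_k|^2\le c\Big(|\chi_t|^2+\sum_{k\ge t}\ell_k\Big).\tag{6}$$

**Proof.** The set $\Sigma$ is closed. If $\omega_0^d,\dots,\omega_{t-1}^d$ are bounded over $\Sigma$, then so are $\eta_t^d$, $p_t^d$ and $b_t^d$. Then (3) bounds $w_t^d$, and hence $\omega_t^d$. By induction $\theta\Phi$ is bounded, and so is $\theta$.

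Write $\theta=\sum_{k\ge1}\theta^kN_k$ in a basis, and define

$$\eta^0_{t+1}=A_\Psi\eta_t^0+B_zz_t+B_\Psi v_t,\qquad\eta^k_{t+1}=A_\Psi\eta_t^k-B_\Psi N_k\phi_t .$$

Then $\eta=\eta^0+\sum_k\theta^k\eta^k$ obeys (2). Put $\chi=(x,\eta^0,\eta^1,\dots)$, initialized at $(x_0,\eta_0,0,\dots,0)$.

The update of $\chi$ is a known linear function of $\zeta$ plus $\mathrm{col}(B_\omega,B_\Psi,0)v$. The invertible substitution $v=\theta\phi+D_w^{-1}(w-C_w\eta-D_zz)$ gives (5) with $G=\mathrm{col}(B_\omega,B_\Psi,0)D_w^{-1}$. Finally, (6) holds because the filters are stable and are driven by linear functions of $x_k,u_k,x_{k+1}$. ∎

Next we cover $\Sigma$ by cells. *Cell* $j$ consists of a center $\theta_j$ and square matrices $E_{ji},C_{ji}$, $i=1,\dots,m$. It *contains* $\theta$ if, for all $i$ and $\zeta$,

$$\big|[G^\dagger(\mathcal A(\theta)-\mathcal A(\theta_j))\zeta]_i\big|\le|E_{ji}\zeta|,\qquad|\mathcal C_i(\theta)\zeta|\le|C_{ji}\zeta|,\tag{7}$$

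where $[\cdot]_i$ selects channel $i$. We fix a cell $0$ that contains all of $\Sigma$, for instance by taking large multiples of $I$.

A *cover* is a list of cells $1,\dots,K$ that together contain $\Sigma$. It is *$\delta$-fine* if the quantities

$$\mathrm{dist}(\theta_j,\Sigma),\qquad\|E_{ji}\|,\qquad\|C_{ji}-\langle\mathcal C_i(\theta_j)\rangle\|$$

are at most $\delta$ for all $i$ and $j\ge1$. The choice $E_{ji}=\delta I$, $C_{ji}=(\langle\mathcal C_i(\theta_j)\rangle^2+\delta^2I)^{1/2}$ gives a cell containing a neighborhood of $\theta_j$. By compactness, $\delta$-fine covers exist for every $\delta>0$.

The controller keeps an active cell $j$ and two vectors $s,\bar s\in\mathbb R^m_{\ge0}$. It starts with $j=1$ and $s_i=\bar s_i=\sqrt{b_{i,0}}$. After measuring the next state $\chi^+$, it forms the residual $r=G^\dagger(\chi^+-\mathcal A(\theta_j)\zeta)$. Let $d_i$ be the projection of $r_i$ onto the ball of radius $|E_{ji}\zeta|$ around zero, and let $\hat w=r-d$. The controller computes

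$$(\bar s_i^+)^2=\rho^2\bar s_i^2+|C_{0i}\zeta|^2,\qquad\hat b_i=\rho^2s_i^2+|C_{ji}\zeta|^2-|\hat w_i|^2.\tag{8}$$

If all $\hat b_i\ge0$, it *accepts* the cell and sets $s_i^+=\hat b_i^{1/2}$. Otherwise it *rejects* the cell, moves to $j+1$ and sets $s^+=\bar s^+$.

**Lemma 2.** *A cell containing $\theta_s$ is never rejected, so $j\le K$ at all times. Every acceptance step satisfies*

$$\begin{gathered}\chi^+=\mathcal A(\theta_j)\zeta+G(\hat w+d),\qquad|d_i|\le|E_{ji}\zeta|,\\|(\hat w_i,s_i^+)|\le|(\rho s_i,C_{ji}\zeta)|,\qquad|\bar s_i^+|\le|(\rho\bar s_i,C_{0i}\zeta)|.\end{gathered}\tag{9}$$

*Every rejection step satisfies, for some $d$,*

$$\begin{gathered}\chi^+=\mathcal A(\theta_0)\zeta+G(w+d),\qquad s^+=\bar s^+,\qquad|d_i|\le|E_{0i}\zeta|,\\|w_i|\le|(\rho\bar s_i,C_{0i}\zeta)|,\qquad|\bar s_i^+|\le|(\rho\bar s_i,C_{0i}\zeta)|.\end{gathered}\tag{10}$$

**Proof.** Relation (9) holds by construction, because $\chi^+-\mathcal A(\theta_j)\zeta$ lies in the range of $G$. By (3), (7) and induction, $\bar s_i^2\ge b_i$ at all times. Together with (3) and (7), this gives (10).

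It also shows that $s_i^2\ge b_i$ whenever a cell becomes active. If that cell contains $\theta_s$, then $|r_i-w_i|\le|E_{ji}\zeta|$, and so $|\hat w_i|\le|w_i|$. Thus $\hat b_i\ge b_i^+\ge0$. The cell is accepted and $s_i^2\ge b_i$ persists. ∎

The proof uses the initialization only through $j=1$ and $s_i^2=\bar s_i^2\ge b_i$. The test can therefore also be started at a later time.

Let $\xi=(\chi,s,\bar s)$ and $y=(\xi,u)$. Each of (9) and (10) has the form $\xi^+=\mathsf Ay+\sum_k\mathsf G_ko_k$ with $3m$ bounds $|o_k|\le|\mathsf C_ky|$. Equivalently,

$$\xi^+=\Big(\mathsf A+\sum_{k=1}^{3m}\mathsf G_k\Gamma_k\mathsf C_k\Big)y,\qquad\|\Gamma_k\|\le1.\tag{11}$$

In the measured state $\xi$, the uncertainty is thus bounded at each single step.

### 3.2 Data-driven min-max MPC

We identify an initial condition $(x_0,\eta_0,b_0)$ with the corresponding $\xi_0$. The ideal problem is

$$J^*(\xi_0)=\inf\ \sup_{\theta\in\Sigma,\ \omega\text{ admissible}}\ \sum_{t=0}^\infty\ell_t .\tag{12}$$

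The infimum runs over all causal controllers that satisfy the constraints for all such $\theta$ and $\omega$. It is $+\infty$ if there are none.

To bound (12), we attach a gain to each node of a finite graph. Let $\mathcal N$ be an *$\varepsilon$-net*: a finite set of tuples $a=(a_1,\dots,a_{3m})$ of contractions such that every tuple of contractions $\Gamma$, with the dimensions arising from (9), satisfies $\max_k\|\Gamma_k-a_k\|\le\varepsilon$ for some $a\in\mathcal N$. The *trivial net* is $\{0\}$ with $\varepsilon=1$.

Fix $N\ge0$. The nodes are the pairs $q=(j,\sigma)$ with $1\le j\le K$ and $\sigma\in\mathcal N^N$. The initial node $q_0$ is any fixed node with $j=1$. There are two kinds of edges.

- For each $a\in\mathcal N$, an *acceptance edge* leads from $(j,\sigma)$ to $(j,\sigma\circ a)$, where $\sigma\circ a$ is the word $\sigma a$ without its first letter. It carries the matrices of (9), with $\mathsf A$ replaced by $\mathsf A[a]=\mathsf A+\sum_k\mathsf G_ka_k\mathsf C_k$ and $\mathsf C_k$ replaced by $\varepsilon\mathsf C_k$.
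- For $j<K$, a *rejection edge* leads from $(j,\sigma)$ to $(j+1,\sigma)$. It carries the matrices of (10).

After an acceptance step, all $o_k$ are known. The controller computes $\Gamma_k=o_k(\mathsf C_ky)^\dagger$ and follows the edge of a nearest $a\in\mathcal N$. After a rejection it follows the rejection edge. In both cases (11) holds with the matrices of the edge taken.

Define $M_xy=S_x^{1/2}x$, $M_uy=S_u^{1/2}u$ and $\Lambda y=(Q^{1/2}x,R^{1/2}u)$. For variables $H_q,L_q$, put

$$Y_q=\begin{bmatrix}H_q\\L_q\end{bmatrix},\qquad\mathcal L_q(M,\Omega)=\begin{bmatrix}H_q&(MY_q)^\top\\MY_q&\Omega\end{bmatrix}.$$

Given $(\xi_t,q_t)$, we solve the SDP

$$\begin{aligned}\min_{\gamma,H,L,\mu}\ &\gamma\\\text{s.t. }&H_{q_t}\succeq\xi_t\xi_t^\top,&&&&\text{(13a)}\\&\mathcal L_q(M_x,I)\succeq0,\quad\mathcal L_q(M_u,I)\succeq0&&\text{for all nodes }q,&&\text{(13b)}\\&\mathcal L_q(M_e,\Omega_e)\succeq0&&\text{for all edges }e:q\to q',&&\text{(13c)}\end{aligned}$$

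where, in terms of the matrices carried by $e$,

$$\begin{aligned}M_e&=\mathrm{col}(\mathsf A,\mathsf C_1,\dots,\mathsf C_{3m},\Lambda),\\\Omega_e&=\mathrm{diag}\Big(H_{q'}-\sum_k\mu_{e,k}\mathsf G_k\mathsf G_k^\top,\ \mu_{e,1}I,\dots,\mu_{e,3m}I,\ \gamma I\Big).\end{aligned}$$

The infimum of (13) is denoted by $\gamma^*(\xi_t,q_t)$. It is convex in $\xi_t$.

If $H_q,H_{q'}\succ0$ and $\mu_{e,k},\gamma>0$, then (13c) is equivalent to

$$\Big|\mathsf Ay+\sum_k\mathsf G_ko_k\Big|^2_{H_{q'}^{-1}}+\sum_k\frac{|\mathsf C_ky|^2-|o_k|^2}{\mu_{e,k}}+\frac{\ell(x,u)}\gamma\le|\xi|^2_{H_q^{-1}}\tag{14}$$

for all $\xi$ and $o_k$, with $u=L_qH_q^{-1}\xi$. Indeed, (14) says that the map $(\xi,o)\mapsto(\xi^+,\mathsf Cy,\Lambda y)$, normalized by these weights, is a contraction. The Schur complement of (13c) says the same of its transpose.

**Theorem 1.** *Let $(\gamma,H,L,\mu)$ be feasible for (13) at time $t$, and let $u_t=L_{q_t}H_{q_t}^\dagger\xi_t$. Then the constraints hold at time $t$. For some $\alpha\in[0,1]$ with $\alpha\gamma\le\gamma-\ell_t$, the point $\alpha(\gamma,H,L,\mu)$ is feasible at time $t+1$. In particular, $J^*(\xi_0)\le\gamma^*(\xi_0,q_0)$.*

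**Proof.** Let $q=q_t$. By (13a), $\xi_t$ lies in the range of $H_q$, so $y_t=Y_qH_q^\dagger\xi_t$. Hence $\mathcal L_q(M,\Omega)\succeq0$ implies

$$\Omega\succeq MY_qH_q^\dagger Y_q^\top M^\top\succeq(My_t)(My_t)^\top .$$

Applied to (13b), this gives the constraints.

Now apply it to the edge $q\to q'$ that is taken. Evaluate both sides at the vector $(f,\Gamma_1^\top\mathsf G_1^\top f,\dots,\Gamma_{3m}^\top\mathsf G_{3m}^\top f,g)$, with $\Gamma_k$ from (11). Since $\mu_{e,k}\ge0$ and $\|\Gamma_k\|\le1$, we obtain

$$(f^\top\xi_{t+1}+g^\top\Lambda y_t)^2\le f^\top H_{q'}f+\gamma|g|^2\quad\text{for all }f,g.$$

Thus $\xi_{t+1}$ lies in the range of $H_{q'}$. With $\alpha=\xi_{t+1}^\top H_{q'}^\dagger\xi_{t+1}$, we have $\xi_{t+1}\xi_{t+1}^\top\preceq\alpha H_{q'}$.

If $\gamma>0$, the choice $f=H_{q'}^\dagger\xi_{t+1}$, $g=\Lambda y_t/\gamma$ gives $\alpha+\ell_t/\gamma\le1$. If $\gamma=0$, the same inequality gives $\ell_t=0$ and $\alpha\le1$. Scaling by $\alpha\le1$ preserves (13b) and (13c). Repeating the step and summing yields the bound on $J^*$. ∎

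The next result compares the smallest instance of (13) with problem (20) of Xie et al. (2026). Consider a scalar sector with $\kappa>0$, $\rho=0$, no filter state and $b_0=0$. Their multipliers $\Pi$ and $\tilde\Pi$ represent $\tau$ and $\tilde\tau$ times the form $\kappa^2z^2-(\omega-\kappa_0z)^2$. Let

$$r_0^2=\sum_t\big(\kappa^2|z_t^d|^2-|v_t^d|^2\big),\qquad E=r_0(\Phi\Phi^\top)^{-1/2}.$$

As cells $0$ and $1$ we take the center $-\kappa_0[C\ D]$ with the matrices $E$ and $\kappa[C\ D]$, the latter padded with zero rows.

**Theorem 2.** *In this sector setting, use $K=1$, $N=0$ and the trivial net. Every feasible point $(\lambda,H,L,\Pi,\tilde\Pi)$ of problem (20) of Xie et al. (2026) at $x_0$ gives a feasible point of (13) with $\gamma=1/\lambda$ and the same gain.*

**Proof.** The least-squares residual $v^d$ is orthogonal to the rows of $\Phi$. Summing (3) therefore gives $|(\theta+\kappa_0[C\ D])\Phi|^2\le r_0^2$ on $\Sigma$. So the cell contains $\Sigma$, and $\mathcal A(\theta_1)=[A_0\ B_0]$.

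Let $Y=\mathrm{col}(H,L)$, and let $\Lambda$ act on $(x,u)$. Their inequality (20c) states that

$$|f|_H^2+|(-B_\omega^\top f,g)|^2_{\Pi^{-1}}-|(f,h)|_S^2+2(g[C\ D]+h^\top+l^\top\Lambda)Yk+|k|_H^2+|l|^2$$

is positive definite in $(f,g,h,k,l)$, where

$$|(f,h)|_S^2=\sum_t\big|(f^\top x^d_{t+1}-h^\top\phi_t^d,\ f^\top B_\omega z_t^d)\big|^2_{\tilde\Pi}.$$

Substitute $g=\kappa_0B_\omega^\top f+\kappa g'$ and $h=([A_0\ B_0]-\kappa_0B_\omega[C\ D])^\top f+Eh'$. With $\mu_1=\tilde\tau r_0^2$ and $\mu_2=1/\tau$, the form becomes

$$\begin{aligned}&|f|_H^2-(\mu_1+\mu_2)|B_\omega^\top f|^2+\mu_1|h'|^2+\mu_2|g'|^2+|l|^2+|k|_H^2\\&\qquad+2\big(f^\top[A_0\ B_0]+h'^\top E+\kappa g'[C\ D]+l^\top\Lambda\big)Yk.\end{aligned}$$

This is (13c) with $\gamma=1$, without the states $s,\bar s$ and the bound on $\bar s^+$. Since $\rho=0$, these are added by taking $H_q=\mathrm{diag}(H,\mu_2,\mu_3)$ and $L_q=[L\ 0\ 0]$. The extra block subtracts $|\kappa[C\ D]Yk|^2/\mu_3$ from the form, which the strictness of (20c) absorbs for large $\mu_3$.

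Finally, divide all variables by $\lambda$. Their (20b) and (20d) then become (13a) and (13b). ∎

Setting $f,g,k,l$ to zero shows that their problem also needs $\Phi$ to have full row rank. Their strict inequality tolerates a small increase of $Q$ and $R$, so requiring $Q,R\succ0$ loses no feasibility.

**Algorithm 1 (Data-driven min-max MPC).**

1. Set $t=0$ and initialize $\xi_0,q_0$.
2. Find a feasible point of (13) whose objective satisfies $\gamma_t\le\gamma^*(\xi_t,q_t)+|\xi_t|^2$ and, if $t\ge1$, also $\gamma_t\le\gamma_{t-1}-\ell_{t-1}$.
3. Apply $u_t=L_{q_t}H_{q_t}^\dagger\xi_t$.
4. Measure $x_{t+1}$, update $\xi$ and $q$, increase $t$ and return to step 2.

By Theorem 1, every minimizer qualifies in step 2. The tolerance covers the case in which the infimum is not attained.

### 3.3 Closed-loop guarantees

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let (13) be feasible at $t=0$. Then, for every $\theta_s\in\Sigma$ and every admissible uncertainty:*

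*i) step 2 of Algorithm 1 is feasible at all times;*

*ii) the input and state constraints hold at all times;*

*iii) $\sum_t\ell_t\le\gamma_0\le c|\xi_0|^2$, and in particular $(x_t,u_t)\to0$;*

*iv) if $\rho<1$, then $|\xi_t|+|u_t|\le c\vartheta^t|\xi_0|$ for some $\vartheta<1$.*

*The constants depend only on the problem data, the graph and an upper bound on $\gamma_0$.*

**Proof.** Theorem 1 provides a feasible point with objective at most $\gamma_{t-1}-\ell_{t-1}$. Either this point is optimal, or a better one meets both requirements of step 2. (For $\xi_t=0$, the zero point is optimal.) This proves i), ii) and $\sum_{k\ge t}\ell_k\le\gamma_t\le\gamma_0$.

We next show $\gamma_t\le c|\xi_t|^2$. The set defined by (13b) and (13c) is convex. By averaging finitely many of its points, we obtain a point $(\bar\gamma,\bar H,\bar L,\bar\mu)$ such that the range of each $\bar H_q$ contains the range of every feasible $H_q$. So $\xi_t$ lies in the range of $\bar H_{q_t}$. Put $\bar\alpha=\xi_t^\top\bar H_{q_t}^\dagger\xi_t\le c|\xi_t|^2$.

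If $\bar\alpha\le1$, this point scaled by $\bar\alpha$ is feasible, so $\gamma_t\le\bar\alpha\bar\gamma+|\xi_t|^2$. Otherwise $\gamma_t\le\gamma_0\le\bar\alpha\gamma_0$. This proves the bound and iii).

By (6), $\sum_{k\ge t}|\zeta_k|^2\le c|\xi_t|^2$. By (8), the quantity $n_{i,t}=\max(s_{i,t}^2,\bar s_{i,t}^2)$ satisfies $n_{i,t+1}\le\rho^2n_{i,t}+c|\zeta_t|^2$. For $\rho<1$ it follows that

$$\sum_{k\ge t}|\xi_k|^2\le c|\xi_t|^2 .$$

The left side therefore contracts by the factor $1-1/c$ at each step. Together with $|u_t|\le c|\xi_t|$, this gives iv). ∎

For $\rho=1$ a uniform exponential rate cannot be expected in general, because a gain bound admits delays of any length.

### 3.4 Necessity of the feasibility condition

We call $\theta$ *robustly stabilizable* if, for each initial condition, some causal controller gives the system with parameter $\theta$ a finite worst-case cost. This controller may use $\theta$ and may ignore the constraints.

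**Theorem 4.** *Let Assumptions 1 and 2 hold, with any $\rho\in[0,1]$. The following are equivalent.*

*a) $J^*(\xi_0)<\infty$ for all sufficiently small initial conditions.*

*b) Every $\theta\in\Sigma$ is robustly stabilizable.*

*c) For some cover, net and $N$, problem (13) is feasible at $(\xi,q_0)$ for all sufficiently small $\xi$.*

*If these hold, there are $\delta>0$ and $N_0$ such that every $\delta$-fine cover works in c). For $\rho<1$ one may use any $\varepsilon$-net with $\varepsilon\le\delta$ and any $N\ge N_0$. For $\rho=1$ one may use the trivial net and $N=0$.*

We prepare the proof with two lemmas. The first is a counterpart of the result of Savkin and Petersen (1995) for balances that must stay nonnegative at every time. It uses the standard recursion of linear-quadratic games.

**Lemma 3.** *Let $\rho=1$, and let $\theta$ be robustly stabilizable. Then there are $P\succ0$, $F$ and $\tau_1,\dots,\tau_m>0$ such that, for all $\chi,w$ and $u=F\chi$,*

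$$|\mathcal A(\theta)\zeta+Gw|_P^2+\tfrac14|\zeta|^2+\pi(\zeta,w)\le|\chi|_P^2,\tag{15}$$

*where $\pi(\zeta,w)=\sum_i\tau_i(|\mathcal C_i(\theta)\zeta|^2-|w_i|^2)$.*

**Proof.** *Step 1: choice of $\tau$.* Let $V(\chi,b)$ be the unconstrained min-max value of $\sum_t|\zeta_t|^2$ for (5), started at $(\chi,b)$. It is finite by Lemma 1, and $V(\lambda\chi,\lambda^2b)=\lambda^2V(\chi,b)$.

The uncertainty may release all balances at once, with the sign of $w_0$ chosen so that $|\chi_1|\ge|Gw_0|$. Hence $V(\chi,b)\ge c_0\sum_ib_i$ for some $c_0>0$. There is thus a largest $c_*\in(0,\infty)$ with

$$V(\chi,b)\ge g(b):=c_*(b_1\cdots b_m)^{1/m}\quad\text{for all }\chi,b.$$

Choose $(\chi^\nu,b^\nu)$ with $\sum_ib_i^\nu=1$ and $V(\chi^\nu,b^\nu)/g(b^\nu)\to1$. Since $V\ge c_0$ along this sequence, we may assume $b^\nu\to b^*$ with all $b_i^*>0$. Set $\tau=\nabla g(b^*)$, which has positive entries.

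There are $h_\nu>0$ with $h_\nu\to0$, and controllers whose worst-case cost from $(\chi^\nu,b^\nu)$ is at most $g(b^\nu)+h_\nu^4$. The continuation of a causal controller is again a causal controller, and $V\ge g$. Every admissible $w_0,\dots,w_k$ therefore satisfies

$$\sum_{t=0}^k|\zeta_t|^2+g(b_{k+1})\le g(b^\nu)+h_\nu^4.\tag{16}$$

*Step 2: a game recursion.* For $\beta\in\{\frac14,\frac12\}$, let $P_0^\beta=0$ and

$$|\chi|^2_{P^\beta_{k+1}}=\min_u\max_w\Big(\beta|\zeta|^2+\pi(\zeta,w)+|\mathcal A(\theta)\zeta+Gw|^2_{P_k^\beta}\Big).$$

Put $D_\tau=\mathrm{diag}(\tau_iI)$. As long as $G^\top P_k^\beta G\prec D_\tau$, the maximizer is linear in $\zeta$, the maximum is at least $\beta|\zeta|^2$, and the minimizer is linear in $\chi$. We claim that this condition never fails for $\beta=\frac12$.

Suppose it first fails at $k=n\ge1$, and write $P_n$ for the matrix $P_n^\beta$ with $\beta=\frac12$. Take a unit vector $\bar w$ with $|G\bar w|^2_{P_n}\ge|\bar w|^2_{D_\tau}$. Against controller $\nu$, play $w_0=\pm h_\nu\bar w$, with the sign chosen so that $|\chi_1|^2_{P_n}\ge|Gw_0|^2_{P_n}$. At times $1,\dots,n$, play the maximizers of the $n$-step game. Whatever the inputs are,

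$$\sum_{t=0}^n\Big(\tfrac12|\zeta_t|^2+\pi(\zeta_t,w_t)\Big)\ge|\chi_1|^2_{P_n}-|w_0|^2_{D_\tau}\ge0.\tag{17}$$

We check by induction that this play is admissible for large $\nu$. Suppose the moves before time $k\le n$ are admissible and of size $O(h_\nu)$. Then $b_k\ge b^\nu-O(h_\nu^2)$. Applying (16) with $w_k=0$, and using that $g$ is increasing and smooth near $b^*$, gives $|\zeta_k|^2=O(h_\nu^2)$. The next move is thus $O(h_\nu)$ as well, and it is admissible because $b^*>0$.

It follows that $b_{n+1}-b^\nu=O(h_\nu^2)$, and hence

$$g(b_{n+1})-g(b^\nu)=\sum_{t=0}^n\pi(\zeta_t,w_t)+o(h_\nu^2).$$

Subtracting (17) from (16) now gives $\sum_{t\le n}|\zeta_t|^2=o(h_\nu^2)$. This contradicts $\chi_1-\mathcal A(\theta)\zeta_0=\pm h_\nu G\bar w$, and the claim follows.

*Step 3: passing to the limit.* Now write $P_k$ for the iterates with $\beta=\frac14$. By monotonicity of the recursion they lie below those with $\beta=\frac12$, so they are well defined. They are also nondecreasing in $k$.

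Fix $\chi_0$, and take a square-summable trajectory $\zeta'$ from $\chi_0$ with $w=0$. Write $\zeta=\zeta'+\zeta''$, where $\zeta''$ starts from the zero state, is driven by $w$, and uses the minimizers of the $k$-step game with $\beta=\frac12$. By Young's inequality,

$$\sum_{t<k}\Big(\tfrac14|\zeta_t|^2+\pi(\zeta_t,w_t)\Big)\le\sum_{t<k}\Big(\tfrac12|\zeta_t''|^2+\pi(\zeta_t'',w_t)\Big)+c\sum_t|\zeta_t'|^2\le c\sum_t|\zeta_t'|^2 .$$

If $w$ consists of the maximizers for $\beta=\frac14$, the left side is at least $|\chi_0|^2_{P_k}$. Hence $P_k$ converges to some $P\succeq I/4$. The minimizing gains satisfy $F_k^\top F_k\preceq4P$. Any of their limit points $F$ satisfies (15). ∎

**Lemma 4.** *Let $\theta$ be robustly stabilizable. There are $\delta_\theta>0$ and $N_\theta$ with the following property. Suppose cell $j$ satisfies $\|\theta_j-\theta\|\le2\delta_\theta$, $\|E_{ji}\|\le\delta_\theta$ and $\|C_{ji}-\langle\mathcal C_i(\theta_j)\rangle\|\le\delta_\theta$ for all $i$. For $\rho<1$, let $\varepsilon\le\delta_\theta$ and $N\ge N_\theta$. For $\rho=1$, take the trivial net and $N=0$. Then the LMIs (13c) of the acceptance edges of cell $j$ have a solution with all $H_q\succ0$.*

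**Proof.** We first treat the *ideal cell*, with center $\theta$, $E_{ji}=0$ and $C_{ji}=\langle\mathcal C_i(\theta)\rangle$, and then perturb it.

*Case $\rho=1$.* Take $P,F,\tau$ from Lemma 3, and put $\tau_i'=(1+2\beta)\tau_i$ with $\beta>0$. In (14), choose $u=F\chi$ and

$$|\xi|^2_{H_q^{-1}}=|\chi|_P^2+\sum_i\tau_i's_i^2+\tau_0|\bar s|^2.$$

Give the three bounds of channel $i$ in (9) the weights $1/\mu=\tau_d,\ \tau_i',\ \tau_0$, respectively. All terms in $s,s^+,\bar s,\bar s^+$ cancel, and (14) becomes

$$\begin{aligned}&|\mathcal A(\theta_j)\zeta+G(\hat w+d)|_P^2-|\chi|_P^2+\ell/\gamma\\&\quad+\sum_i\Big[\tau_d(|E_{ji}\zeta|^2-|d_i|^2)+\tau_i'(|C_{ji}\zeta|^2-|\hat w_i|^2)+\tau_0|C_{0i}\zeta|^2\Big]\le0.\end{aligned}$$

For the ideal cell, apply (15) with $w=\hat w+d$, and use $|\hat w_i+d_i|^2\le(1+\beta)|\hat w_i|^2+(1+1/\beta)|d_i|^2$. This shows that the left side is negative definite in $(\chi,\hat w,d)$ if $\beta,\tau_0,1/\gamma>0$ are small and $\tau_d>(1+1/\beta)\max_i\tau_i$. Negative definiteness persists for nearby cells.

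*Case $\rho<1$.* Consider the system $\xi^+=\mathsf A[a]y$ of the ideal cell, where $a$ ranges over all tuples of contractions. A *policy* is a family $y_\sigma=(\xi_\sigma,u_\sigma)$, indexed by finite words, with $\xi_{\sigma a}=\mathsf A[a]y_\sigma$. Policies form a vector space.

Along any sequence of tuples, $\hat w$ is admissible for the initial balances $b_{i,0}=s_{i,0}^2$, because (9) gives $b_{i,t}\ge s_{i,t}^2$ by induction. A causal controller defines a policy. By (6) and $\rho<1$, each unit coordinate vector therefore has a policy with $\sum_t|y_t|^2$ bounded uniformly over all sequences. By superposition, each $\xi$ has a policy with $\sum_t|y_t|^2\le c|\xi|^2$.

Under this policy, $|\xi_t|\le|\xi|/2$ occurs within $\lceil4c\rceil$ steps. Restarting each time this happens gives policies $y^l$ from the unit coordinate vectors with $|y^l_\sigma|\le c\vartheta^{|\sigma|}$. Here $\vartheta<1$, and $|\sigma|$ is the length of $\sigma$.

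For $\sigma\in\mathcal N^N$, sum over its $N+1$ suffixes $\sigma'$, including the empty word, and define

$$Z_\sigma=\sum_{\sigma'}\sum_ly^l_{\sigma'}(y^l_{\sigma'})^\top=\begin{bmatrix}H_\sigma&L_\sigma^\top\\L_\sigma&*\end{bmatrix}.$$

Then $H_\sigma\succeq I$ and $0\preceq Z_\sigma\preceq cI$, uniformly in $N$ and in the net. For all large $N$,

$$\mathsf A[a]Z_\sigma\mathsf A[a]^\top=H_{\sigma\circ a}-I+\sum_l\xi^l_{\sigma a}(\xi^l_{\sigma a})^\top\preceq H_{\sigma\circ a}-\tfrac12I.$$

For nearby cells the last bound holds with $\frac13I$ in place of $\frac12I$, uniformly in $a$ and $\sigma$. Young's inequality then gives

$$M_eZ_\sigma M_e^\top\preceq\mathrm{diag}\big(H_{\sigma\circ a}-\tfrac14I,\ c\varepsilon^2I,\ cI\big).$$

Choose a common $\mu>0$ with $\mu\sum_k\mathsf G_k\mathsf G_k^\top\preceq\frac14I$, and take $\gamma=c$. If $c\varepsilon^2\le\mu$, then $M_eZ_\sigma M_e^\top\preceq\Omega_e$. Consequently,

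$$\mathcal L_q(M_e,\Omega_e)\succeq\mathrm{col}([I\ 0],M_e)\,Z_\sigma\,\mathrm{col}([I\ 0],M_e)^\top\succeq0.\qquad∎$$

**Proof of Theorem 4.** Theorem 1 shows that c) implies a). Admissible trajectories form a cone, so a controller for small initial conditions can be rescaled once the constraints are dropped. Thus a) implies b).

Assume b). Cover $\Sigma$ by finitely many balls with centers $\theta\in\Sigma$ and radii $\delta_\theta$. Let $\delta$ be the smallest of these radii, and let $N_0$ be the largest of the corresponding $N_\theta$. Lemma 4 then applies to every cell of a $\delta$-fine cover.

Let $\gamma$ be the largest of the resulting objectives. With this $\gamma$ fixed, the acceptance LMIs of a cell remain valid when its variables $H,L,\mu$ are multiplied by a factor in $(0,1]$.

Now go through $j=K-1,\dots,1$. On the rejection edges leaving cell $j$, choose $\mu_{e,k}>0$ so small that $\Omega_e\succ0$. Then scale down the variables of cell $j$ until $M_eY_qH_q^{-1}Y_q^\top M_e^\top\preceq\Omega_e$ on these edges. After this, (13c) holds on all edges.

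A final common scaling gives (13b). Since $H_{q_0}\succ0$, condition (13a) holds for all small $\xi$. ∎

### 3.5 Maximal feasible set and optimal cost

Theorem 4 is local. To extend it, we use $\gamma^*$ as the terminal cost of a finite start-up problem, in the manner of feedback min-max MPC (Scokaert and Mayne, 1998).

Fix an initial condition. A history $h=(x_0,u_0,\dots,u_{t-1},x_t)$ is *possible* if some $\theta\in\Sigma$ and some admissible $\omega$ produce it. Since $\Sigma$ is compact, the possible histories of length $t$ form a closed set. As in Lemma 1, bounded inputs give bounded histories.

The vector $\xi(h)=(\chi_t,\bar s_t,\bar s_t)$ depends continuously on $h$. By the comment after Lemma 2, Algorithm 1 can be started from $(\xi(h),q_0)$.

For an integer $\nu$, restrict the inputs to $\mathcal U_\nu=\{u\in\nu^{-1}\mathbb Z^{n_u}:|u|\le\nu\}$, and partition $\mathbb R^{n_x}$ into cubes of side $1/\nu$. Group the possible histories into *classes* $\mathfrak h$ that share their inputs and cubes. There are finitely many classes of each length.

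Let $\hat\gamma(\mathfrak h)$ and $\hat\ell(\mathfrak h,u)$ be the maxima of $\gamma^*(\cdot,q_0)$ and $\ell(\cdot,u)$ over the vertices of the smallest axis-parallel box containing $\xi(\mathfrak h)$. Here $\ell$ is set to $+\infty$ where a constraint fails. For a horizon $T$, define $W_T=\hat\gamma$ and

$$W_t(\mathfrak h)=\min\Big\{\hat\gamma(\mathfrak h),\ \min_{u\in\mathcal U_\nu}\Big[\hat\ell(\mathfrak h,u)+\max_{\mathfrak h'}W_{t+1}(\mathfrak h')\Big]\Big\},\tag{18}$$

where $\mathfrak h'$ runs over the classes that extend $\mathfrak h$ with input $u$. Write $J_{T,\nu}(\xi_0)=W_0$.

**Algorithm 2 (Start-up phase).**

1. If $W_t=\hat\gamma$ at the class of the current history $h$, start Algorithm 1 from $(\xi(h),q_0)$.
2. Otherwise apply a minimizing input of (18), measure the next state and return to step 1.

The recursion involves finitely many SDPs. The classes are semialgebraic, so they and their boxes can be found by quantifier elimination. This offline step is not convex.

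**Theorem 5.** *Let Assumptions 1 and 2 hold.*

*i) We have $J^*(\xi_0)\le J_{T,\nu}(\xi_0)\le\gamma^*(\xi_0,q_0)$. If $J_{T,\nu}(\xi_0)<\infty$, then Algorithm 2 satisfies the constraints, and Theorem 3 applies after at most $T$ steps. Its cost exceeds $J_{T,\nu}(\xi_0)$ by at most the optimality gap of the first solution of (13) that it uses.*

*ii) Let $\rho<1$, and let (13) be chosen as in Theorem 4 c). If $J^*(\xi_0)<\infty$ and $0<\lambda<1$, then there is $c$ such that, for all large $T$,*

$$\limsup_{\nu\to\infty}J_{T,\nu}(\lambda\xi_0)\le\lambda^2J^*(\xi_0)+c/T.\tag{19}$$

*In particular, $\lim_{T}\limsup_\nu J_{T,\nu}=J^*$ at all but countably many points of each ray of initial conditions.*

**Proof.** By convexity, $\hat\gamma$ and $\hat\ell$ bound $\gamma^*$ and $\ell$ on the whole class. Part i) follows by backward induction and Theorem 3.

For ii), the proof of Theorem 3 gives $\bar c,\bar r>0$ with $\gamma^*(\xi,q_0)\le\bar c|\xi|^2$ for $|\xi|<\bar r$. Let $\gamma^\circ(h)=\bar c|\xi(h)|^2$ if $|\xi(h)|<\bar r$, and $+\infty$ otherwise. Let $\ell^\circ=\ell$ where both constraints hold strictly, and $+\infty$ otherwise. Both functions are upper semicontinuous. Define $W_t^\circ$ by (18) on individual possible histories, using $\gamma^\circ$, $\ell^\circ$ and all real inputs, with infima and suprema.

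*Bound on $W_0^\circ$.* Take a controller for (12) at $\xi_0$ with worst-case cost $J\le J^*(\xi_0)+1$, and scale it by $\lambda$. From $\lambda\xi_0$ it satisfies the constraints strictly, with cost at most $\lambda^2J$.

By (6), (8) and $\rho<1$, its histories satisfy $\sum_t|\xi(h_t)|^2\le c$. Hence $|\xi(h_t)|^2\le c/T$ for some $t\le T$. Stopping at the first such time shows $W_0^\circ\le\lambda^2J+\bar cc/T$ whenever $T>c/\bar r^2$. We may let $J\to J^*(\xi_0)$ in this bound.

*Effect of the grids.* We claim the following. If $\nu\to\infty$ along any sequence, and classes $\mathfrak h_\nu$ of length $t$ contain histories converging to $h$, then

$$\limsup_\nu W_t(\mathfrak h_\nu)\le W_t^\circ(h).$$

The boxes shrink to $\xi(h)$, so $\limsup\hat\gamma(\mathfrak h_\nu)\le\gamma^\circ(h)$. This settles $t=T$.

For $t<T$, fix $u$ and choose $u_\nu\in\mathcal U_\nu$ with $u_\nu\to u$. Then $\limsup\hat\ell(\mathfrak h_\nu,u_\nu)\le\ell^\circ(x_t,u)$. Pass to a subsequence that attains the upper limit in the claim, and pick a history in each maximizing successor class. These histories are bounded. A further subsequence converges to some $(h,u,x')$, which is possible by closedness. By induction, the upper limit is at most $\ell^\circ(x_t,u)+\sup_{x'}W^\circ_{t+1}(h,u,x')$. Since $u$ was arbitrary, the claim follows. At $t=0$ it gives (19).

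Finally, scaling controllers shows that $\lambda\mapsto\lambda^{-2}J^*(\lambda\xi_0)$ is nondecreasing on $(0,\infty)$. By i) and (19), the limit equals $J^*$ wherever this function is continuous from the right. That excludes at most countably many points. ∎

Thus, under the hypotheses of part ii), every feasible initial condition of (12) becomes feasible for Algorithm 2 after an arbitrarily small scaling toward the origin, provided $T$ and $\nu$ are large enough.

## 4. Example

We compare the two schemes on a system that can be analyzed by hand:

$$x_{t+1}=A_sx_t+B_su_t+\omega_t,\qquad z_t=x_t,\qquad p_t=\kappa z_t,\qquad w_t=\omega_t.$$

All signals are scalar, $B_s\neq0$ and $\rho\in[0,1]$. The experiment starts at rest with $x_0^d=0$ and $u_0^d\ne0$. It has any length $T_f\ge2$, and $\omega^d$ happens to vanish. The first sample determines $B$, and (4) gives the consistent set

$$|A-A_s|\le\kappa,\qquad B=B_s.$$

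Further data of this kind do not shrink the set.

*Existing scheme.* For $\rho=0$, the gain $F$ of Xie et al. (2026) must stabilize $A=A_s\pm\kappa$ with $\omega=\pm\kappa x$. This requires $|A_s+B_sF\pm2\kappa|<1$, and hence $\kappa<1/2$.

*Proposed scheme.* Split the interval into $K$ cells with centers $A_j$ and half-width $\kappa/K$. Take the trivial net, $N=0$ and $u=-A_jx/B_s$. An acceptance step then gives $x^+=\hat w+d$, and

$$(\hat w+d)^2\le(1+1/K)\hat w^2+(K+1)d^2.$$

Use the construction of Lemma 4 with $P=1$, $\tau'=1+1/K$, $\tau_d=K+1$ and small $\tau_0,1/\gamma$. Then (14) holds for every $\rho\in[0,1]$ as soon as $\kappa(1+1/K)<1$.

By the scaling argument of Theorem 4, problem (13) is feasible near the origin for $\kappa<K/(K+1)$. Every $\kappa<1$ is therefore covered. This range is optimal. For $\kappa\ge1$, the sign of $\omega=\pm\kappa x$ can be chosen so that $|x^+|\ge|x|$ under any controller.

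*Feasible set.* Let $\rho=0$, $\kappa=0.6$ and $K=2$, with the single constraint $|x|\le1$. Take the whole interval as cell $0$. A rejection step gives $x^+=\pm0.3x+w+d$ with $|w|,|d|\le0.6|x|$, and

$$(x^+)^2+2.5(0.36x^2-w^2)+2.5(0.36x^2-d^2)\le2.25x^2.$$

Since $\rho=0$, the weights of $s$ and $\bar s$ in $H_q^{-1}$ can be arbitrarily small. We may thus weight $x^2$ by $1$ in cell 2 and by any number above $2.25$ in cell 1.

Hence (13) is feasible for $|x_0|<2/3$, with two nodes and no start-up phase. The existing scheme is infeasible here. No controller can handle $|x_0|>5/6$, because the worst case gives $|x_1|\ge1.2|x_0|$.

## 5. Conclusion

We extended the closed-loop guarantees of data-driven min-max MPC to uncertainties with memory that satisfy factorized dynamic IQCs, using one SDP per time step. Under the stated rank conditions, this family of SDPs is feasible near the origin exactly when the min-max problem over all causal controllers is. In that case, and for $\rho<1$, a finite start-up phase also approximates the optimal feasible set and cost.

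Several limitations remain. The cover, the graph and the start-up recursion can be exponentially large, and we give no a priori bound on the refinement needed. For $\rho=1$, we prove exactness of local feasibility but not convergence to the optimal cost. The SDP optimizes the scaling of one given multiplier per channel and does not search over multiplier dynamics. Measurement noise and output feedback are not treated.
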